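\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\Had}{\mathcal{M}_d}
\newcommand{\Rot}{\mathcal{R}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rm}{Rm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Curvature Threshold for Estimating\\ Gaussian Autoregressions on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
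\maketitle

\begin{abstract}
This paper determines how much negative curvature can be tolerated when estimating the coefficient $\phi$ of a stationary Riemannian autoregressive process with an unknown reference point.
We consider $n$ observations with standard Gaussian noise, in the worst case over Hadamard manifolds of dimension $d\geq2$ with sectional curvature at least $-\kappa_n$.
For $\phi\neq0$, the plug-in estimator at the sample Fr\'echet mean is uniformly consistent if and only if $d=2$ or $\kappa_n=o(n^2)$.
For $d\geq4$, the same threshold governs all estimators: the local asymptotic minimax variance at $\phi=0$ equals $1/d$ if $\kappa_n=o(n^2)$, and equals $1$ if $\kappa_n/n^2\to\infty$.
The lower bounds come from Hadamard manifolds in which a short move along a geodesic rearranges the transverse directions by a prescribed diffeomorphism isotopic to the identity.
They also show that, for $d\geq4$ and without a common lower curvature bound, not even the trace of an operator-valued coefficient has a uniformly consistent estimator.
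For the scalar coefficient, in contrast, we give an estimator that is $\sqrt n$-consistent uniformly over all Hadamard manifolds of a given dimension, for each centred noise law with nonsingular covariance and finite moments of all orders.
\end{abstract}

\section{Introduction}
A common way to analyse manifold-valued data is to compute their Fr\'echet mean, lift the observations to the tangent space at that point, and apply a Euclidean method.
In a vector space, an error in the mean translates all the lifted observations by the same small vector.
On a curved space it also changes the angles between them, and these angles carry most of the information about serial dependence.

The Riemannian autoregressive (R-AR) model of \citet{AP} isolates this difficulty.
It is defined by
\begin{equation}\label{eq:model}
\log_\mu X_k=\phi\log_\mu X_{k-1}+\varepsilon_k,
\end{equation}
so the estimation of $\phi$ would be a Euclidean problem if the reference point $\mu$ were known.
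Their Theorem 4.6 shows that the least squares estimator $\phi_n$, computed at the sample Fr\'echet mean $\mu_n$, is strongly consistent in the stationary regime.
On a Hadamard manifold the theorem assumes a lower curvature bound, say $-\kappa$, which enters through a Lipschitz estimate for the change of base point (their Lemma 4.5).
Following the constants in that estimate gives an error of order $\sqrt\kappa\,d(\mu_n,\mu)$, which is negligible when $\kappa=o(n)$.
It is natural to ask how far the bound can be relaxed, and whether it is needed at all.

For the mean itself, no such bound is needed.
\citet{RS} prove risk bounds for sample Fr\'echet means of dependent data that hold in all separable Hadamard spaces, and the expansions of \citet{Pennec} show that negative curvature accelerates the convergence of the sample mean.
Central limit theorems for Markov chains are given by \citet{Abuqrais}.
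Less is known about statistics computed after the mean has been estimated.
\citet{CH} study the error that the mean induces in covariance estimation for functional data.
For a related autoregression in Hadamard spaces, \citet{BS} prove that the coefficient can be estimated consistently on a fixed space, and they test for serial independence.
We know of no earlier lower bound showing that curvature makes an autoregressive coefficient harder to estimate.

This article makes three contributions.
First, we construct Hadamard manifolds with curvature of order $s^{-4}$ in which a move of length $s$ along a geodesic changes the logarithm map, up to a small error, by a prescribed twist of the transverse directions.
The construction combines the warping argument of \citet{FJ} with the convex warping functions of \citet{BO}.
Taking $s$ of order $n^{-1/2}$ gives curvature of order $n^2$.

Second, we show that $n^2$ is the exact threshold for standard Gaussian noise.
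In dimensions $d\geq3$ it is where $\phi_n$ ceases to be uniformly consistent for $\phi\neq0$, while surfaces need no curvature bound (Theorem \ref{thm:plugin}).
In dimensions $d\geq4$ it is where the local minimax variance at $\phi=0$ jumps from $1/d$ to $1$ (Theorem \ref{thm:minimax}).
Above the threshold, a $d$-dimensional series may be worth only one scalar series, and it is never worth less.
The same manifolds show that the extension to operator-valued coefficients proposed by \citet{AP} cannot be estimated uniformly over Hadamard manifolds when $d\geq4$ (Theorem \ref{thm:operator}).

Third, we give an estimator of the scalar coefficient whose $\sqrt n$ rate does not depend on the Hadamard manifold, for noise with nonsingular covariance and moments of all orders (Theorem \ref{thm:free}).
Throughout, the manifold is known to the statistician.
Every manifold in our lower bounds satisfies the hypotheses of \citet{AP}, but it is chosen in terms of $n$.

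Section 2 collects the background, and Section 3 constructs the manifolds.
The statistical results are proved in Section 4, and Section 5 lists some remaining questions.
Auxiliary proofs are deferred to the appendix.

\section{Geometric and Probabilistic Background}

\subsection{Hadamard manifolds}
For $d\geq2$ and $\kappa\in[0,\infty]$, let $\Had(\kappa)$ be the class of complete, simply connected $d$-dimensional Riemannian manifolds whose sectional curvatures are nonpositive and at least $-\kappa$.
We use two standard consequences of comparison geometry; see \citet{Jost}.
First, $\exp_p$ is a diffeomorphism and its inverse $\log_p$ is $1$-Lipschitz, so $\exp_p$ has Jacobian at least $1$.
Second, the function $p\mapsto\frac12d^2(p,x)$ has gradient $-\log_px$, and
\begin{equation}\label{eq:hess}
I\leq\Hess_p\tfrac12d^2(p,x)\leq\bigl(1+\sqrt\kappa\,d(p,x)\bigr)I.
\end{equation}

Given $X_1,\ldots,X_n\in M$, we write $\av$ for the average over $k=1,\ldots,n$, and set
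\[
V_k(p)=\log_pX_k,\qquad \bar V(p)=\av V_k(p).
\]
The sample Fr\'echet mean $\mu_n$ minimises the convex function $\mathcal F_n(p)=\av d^2(p,X_k)$, and it is the unique zero of $\bar V$.
Tangent spaces at two points are identified by parallel transport along the geodesic between them.

The next lemma underlies our upper bounds.
Its first part says that the coordinate along the direction of motion is stable whatever the curvature.
The first estimate in its second part uses the co-coercivity of gradients of convex functions, an idea that goes back to \citet{BH}.

\begin{lemma}\label{lem:base}
Let $M\in\Had(\kappa)$ and $p,q\in M$.
Let $e$ be the unit direction of the geodesic from $p$ to $q$ (any unit vector if $p=q$), and let $D_k=V_k(p)-V_k(q)$.
\begin{enumerate}
\item We have $d(p,q)\leq\av\abs{\inpr{D_k}{e}}\leq\norm{\bar V(p)}+\norm{\bar V(q)}$.
\item Suppose that $q=\mu_n$ and $b=\norm{\bar V(p)}\leq1$, and put $\Lambda^2=\av(1+\norm{V_k(p)})^3$.
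With an absolute constant $C$,
\[
\av\norm{D_k}^2\leq C\Lambda(1+\kappa)^{1/4}b\quad\text{if }\kappa<\infty,
\qquad
\av\norm{D_k}^2\leq C\Lambda b^{1/2}\quad\text{if }d=2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:base}.
\end{proof}

\subsection{Gaussian autoregressions}
We observe $X_1,\ldots,X_n$ from the stationary solution of \eqref{eq:model} with $\abs\phi<1$, and write $Y_k=\log_\mu X_k$.
Except in Subsection \ref{sec:free}, the $\varepsilon_k$ are independent standard Gaussian vectors in $T_\mu M$.
By rescaling the metric, the results for noise of covariance $\sigma^2I$ are obtained on replacing $\kappa$ with $\kappa\sigma^2$.
The plug-in estimator of \citet{AP} is
\[
\phi_n=\frac{\sum_{k=2}^n\inpr{V_k(\mu_n)}{V_{k-1}(\mu_n)}}{\sum_{k=2}^n\norm{V_{k-1}(\mu_n)}^2}.
\]

Let $G$ be a vector-valued function that is square-integrable for the stationary law, with Hermite components $G^{(i)}$.
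Mehler's formula gives
\begin{equation}\label{eq:mehler}
\Cov\bigl(G(Y_1),G(Y_{1+k})\bigr)=\sum_{i\geq1}\phi^{ik}\Cov\bigl(G^{(i)}(Y_1)\bigr).
\end{equation}
Put $c_\phi=(1+\abs\phi)/(1-\abs\phi)$.
By \eqref{eq:mehler}, the covariance of $\sqrt n\av G(Y_k)$ is at most $c_\phi\Cov G(Y_1)$, and its limit is at least $c_\phi^{-1}\Cov G(Y_1)$.
After centring, this average is asymptotically normal, by the central limit theorem for reversible ergodic chains with finite asymptotic variance \citep{KV}.

If $h_n\to h$, the log-likelihood ratio of $\phi=h_n/\sqrt n$ to $\phi=0$ is, under $\phi=0$,
\begin{equation}\label{eq:lan}
\frac h{\sqrt n}\sum_{k=2}^n\inpr{Y_k}{Y_{k-1}}-\frac{dh^2}2+o_P(1).
\end{equation}
Call $W:\R\to[0,\infty)$ a \emph{loss} if it is bounded, continuous, even, and nondecreasing on $[0,\infty)$, and let $Z\sim N(0,1)$.
By \eqref{eq:lan} and the local asymptotic minimax theorem \citep[Chapter 6]{LY}, for every $d\geq1$,
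\begin{equation}\label{eq:lam}
\lim_{h_0\to\infty}\liminf_{n\to\infty}\,\inf_T\sup_{\abs\phi\leq h_0/\sqrt n}E\bigl[W(\sqrt n(T-\phi))\bigr]\geq E\bigl[W(Z/\sqrt d)\bigr],
\end{equation}
where $T$ ranges over the possibly randomised estimators based on $Y_1,\ldots,Y_n$.

\section{Twisted Hadamard manifolds}

\subsection{Definition and basic properties}
Let $m=d-1\geq2$, and fix diffeomorphisms $\Psi_1,\ldots,\Psi_J$ of $\Sph$ that are smoothly isotopic to the identity.
Join them by a smooth path of diffeomorphisms $(\Psi_q)_{q\in[0,J]}$ with $\Psi_0=\mathrm{id}$.
Constants in this section may depend on this path, but never on $s$ or $n$.

We first build metrics on $\R^m$ that are hyperbolic outside an annulus, and in which the geodesic leaving the origin in direction $\omega$ emerges in direction $\Psi_q(\omega)$.
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.
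In polar coordinates $(r,\omega)$, with $d\omega^2$ the round metric, set
\[
\tilde g_q=dr^2+\sinh^2r\,\Bigl[\bigl(1-\chi(r/L)\bigr)d\omega^2+\chi(r/L)\,\Psi_q^*d\omega^2\Bigr].
\]
This is the interpolation of \citet{FJ}.
As $L\to\infty$, the spheres of radius $r\in[L,2L]$ have shape operator $I+o(1)$.
The radial and tangential derivatives of this operator, and the intrinsic curvature of the spheres, are $o(1)$, uniformly in $q$.
By the Gauss, Codazzi and Riccati equations, the sectional curvatures of $\tilde g_q$ tend uniformly to $-1$.
Fix $L$ so that they are all at most $-\frac12$.

Let $g_q$ be the pushforward of $\tilde g_q$ under the diffeomorphism $(r,\omega)\mapsto(r,\Psi_{q\chi(r/L)}(\omega))$.
Outside the annulus $L\leq r\leq2L$, it equals $dr^2+\sinh^2r\,d\omega^2$.
The function $r$ is still the distance from the origin, and the geodesic from the origin with initial direction $\omega$ has angular coordinate $\Psi_q(\omega)$ once $r\geq2L$.

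We now let $q$ vary slowly along a line.
This may create positive curvature, which we remove with a convex warping function.
Let $\zeta:\R\to[0,J]$ be smooth, with compactly supported derivative, and equal to $j$ on $[j-\frac14,j+\frac14]$ for $j=1,\ldots,J$.
Put $R=2L+1$.
Let $u:\R\to[0,\infty)$ be smooth and even, with $u(0)=0$, $u''>0$ on $(-R,R)$, and $u'=1$ on $[R,\infty)$.

\begin{proposition}\label{prop:curv}
There are constants $A,C_0,s_0>0$ such that, for $0<s\leq s_0$, the metric
\[
\hat g=w^2dt^2+g_{\zeta(st)},\qquad w=1+As^2u(r),
\]
on $\R\times\R^m$ is complete and has sectional curvatures in $[-C_0,0]$.
\end{proposition}
\begin{proof}
The metric dominates a multiple of the product metric of $\R\times\mathbb H^m$, so it is complete.
Write $g=g_{\zeta(st)}$.
The slices $\{t\}\times\R^m$ have unit normal $\nu=w^{-1}\partial_t$ and shape operator $S=(2w)^{-1}g^{-1}\partial_tg$.
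For orthonormal vectors $X,X'$ tangent to a slice, the Gauss, Codazzi and Riccati equations read
\begin{align*}
\Rm(X,X',X',X)&=K_g(X,X')-\inpr{SX}{X}\inpr{SX'}{X'}+\inpr{SX}{X'}^2,\\
\abs{\Rm(X,X',\nu,X)}&=\abs{\inpr{(\nabla_XS)X'-(\nabla_{X'}S)X}{X}},\\
\Rm(X,\nu,\nu,X)&=-w^{-1}\Hess_gw(X,X)-\inpr{(w^{-1}\partial_tS+S^2)X}{X}.
\end{align*}
Every tangent plane has an orthonormal basis $X,\ \alpha\nu+\beta X'$ with $\alpha^2+\beta^2=1$.
The form $\Hess_gu=u''dr^2+u'\Hess_gr$ is bounded and nonnegative, and on the annulus it is uniformly positive definite.

Assume that $As^2\leq1$.
Outside the annulus $S=0$, so the plane has curvature $-\alpha^2w^{-1}\Hess_gw(X,X)-\beta^2\leq0$.
On the annulus, $S$ and $\nabla S$ are $O(s)$ and $\partial_tS$ is $O(s^2)$, with constants independent of $A$.
Hence there are $c,C_1>0$, independent of $A$ and $s$, such that the curvature of the plane is at most
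\[
-(cA-C_1)s^2\alpha^2+2C_1s\abs{\alpha\beta}-\bigl(\tfrac12-C_1s^2\bigr)\beta^2.
\]
Choose $A$ with $cA-C_1\geq4C_1^2$, and then $s_0\leq1$ with $As_0^2\leq1$ and $C_1s_0^2\leq\frac14$.
The last display is then at most $-(2C_1s\abs\alpha-\abs\beta/2)^2\leq0$.
All terms in the three equations are bounded uniformly in $s$, which gives $C_0$.
\end{proof}

\begin{definition}[Twisted Hadamard manifold]
Let $M_s$ be $\R\times\R^m$ with the metric $s^4\hat g$, so that
\[
M_s\in\Had(C_0s^{-4}).
\]
From now on, $t$ and $r$ denote the old coordinates multiplied by $s^2$.
Thus $r$ is the distance from the axis within a slice, and $w(r)=1+As^2u(r/s^2)$.
For $j=1,\ldots,J$, let $p_j$ be the point of the axis with $t=js$.
The coordinates identify $T_{p_j}M_s$ isometrically with $\R\times\R^m$.
\end{definition}

\subsection{The exponential map along the axis}
For $Y=(a,y)\in\R\times\R^m$, write
\[
y=\rho\omega\ \text{ with }\ \rho=\norm y,\qquad v=\rho+ia\in\mathbb C,\qquad N=1+\norm Y,
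\]
and define the norm-preserving maps
\[
G_j(a,\rho\omega)=\bigl(a,\rho\Psi_j(\omega)\bigr).
\]
Let $\Sigma$ be the plane with the metric $w(r)^2dt^2+dr^2$.
It is a Hadamard surface, since $w$ is convex and $w\geq1$.
For $r\geq Rs^2$ we have $w'=A$, so there
\[
z=\frac{w(r)e^{iAt}-1}{A}
\]
is a local isometry into $\mathbb C$.
It is injective on $\Omega=\{r>Rs^2,\ \abs{At}<\pi\}$.
Since $u(R)\leq R$, the image $z(\Omega)$ contains the half-plane $\operatorname{Re}z>Rs^2$.
Let $\Rot_t$ be the rotation of $\mathbb C$ through the angle $At$ about the point $-1/A$.

\begin{lemma}\label{lem:exp}
There are constants $B$ and $C$ with the following property for all small $s$.
Call $Y$ \emph{good} if $\rho\geq BsN^2$.
If $Y$ is good, then $\exp_{p_j}Y$ has angular coordinate $\Psi_j(\omega)$.
Its coordinates $(t,r)$ are the image of $(a,\rho)$ under the exponential map of $\Sigma$ at $(js,0)$.
They lie in $\Omega$ and satisfy
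\[
\abs{z-\Rot_{js}v}\leq\frac{Cs^2N^2}{\rho}\leq\frac\rho2,\qquad\abs{z-v}\leq CsN\leq\frac\rho2,\qquad \frac\rho2>Rs^2.
\]
\end{lemma}
\begin{proof}
On the union of the slab $\abs{t-js}<s/4$ and the region $r>2Ls^2$, the metric of $M_s$ agrees with the one obtained by replacing $\zeta$ with the constant $j$.
In the geodesic polar coordinates of $g_j$, the latter is $w(r)^2dt^2+dr^2$ plus an $r$-dependent metric on the sphere.
Each half-plane formed by the $t$-line and a radial geodesic is therefore totally geodesic for it, and carries the metric of $\Sigma$.

Consider the unit-speed geodesic of $\Sigma$ from $(js,0)$ in the direction $(a,\rho)$.
Along it $w^2\dot t=a/\norm Y$, and hence
\begin{equation}\label{eq:clairaut}
w\dot t=\frac{a}{w\norm Y},\qquad\dot r=\Bigl(1-\frac{a^2}{w^2\norm Y^2}\Bigr)^{1/2}\geq\frac\rho{\norm Y}.
\end{equation}
It reaches $r=Rs^2$ after a length of at most $\lambda=Rs^2\norm Y/\rho$.
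If $B\geq8R$, then $\lambda\leq s/8$, $\lambda<\norm Y$ and $\rho/2>Rs^2$.
So the geodesic reaches $r=Rs^2$ inside the slab, and $r$ keeps increasing afterwards.
It therefore gives a geodesic of $M_s$, whose angular coordinate becomes $\Psi_j(\omega)$.

At $r=Rs^2$ we have $w=1+O(s^2)$ and $t=js+O(\lambda)$.
By \eqref{eq:clairaut} and $\lambda\geq Rs^2$, at that moment
\[
z=\Rot_{js}0+O(\lambda),\qquad\dot z=e^{iAt}(\dot r+iw\dot t)=e^{iAjs}\frac v{\abs v}+O(\lambda).
\]
From then on $z$ follows a straight line, for a length $\abs v-O(\lambda)$.
Thus its endpoint is $\Rot_{js}v+O(\lambda N)$, where $\lambda N\leq Rs^2N^2/\rho$.
The line moves away from $-1/A$, so $At$ changes by less than $\pi/2$ along it, and the endpoint lies in $\Omega$ for small $s$.

Finally, $\abs{\Rot_{js}v-v}=O(sN)$.
For good $Y$ we have $s^2N^2/\rho\leq s/B$ and $sN\leq\rho/B$.
None of the implied constants depends on $B$, so a large $B$ gives all the inequalities.
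\end{proof}

The next proposition contains all that we need about $M_s$.
Its first part describes how the data look from a neighbouring point of the axis.
Its second part says that, when $s\ll n^{-1/2}$, the choice among $p_1,\ldots,p_J$ affects the data only through the twist.

\begin{proposition}\label{prop:reduction}
Fix $\phi_0<1$.
Let $Y_k=(a_k,y_k)$, where $(a_k)$ and $(y_k)$ are independent stationary autoregressions in $\R$ and $\R^m$ with standard Gaussian noise and possibly different scalar coefficients in $[-\phi_0,\phi_0]$.
The following hold for all small $s$.
\begin{enumerate}
\item If $d\geq3$ and $\Psi_2=\mathrm{id}$, then $E\norm{\log_{p_2}\exp_{p_1}Y_1-G_1(Y_1)}^2\leq Cs^2$.
\item If $d\geq4$, there is a measurable map $F:\R^d\to M_s$, independent of $j$ and of the coefficients, such that the laws of
\[
(\exp_{p_j}Y_k)_{k\leq n}\qquad\text{and}\qquad\bigl(F(G_j(Y_k))\bigr)_{k\leq n}
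\]
are at total variation distance at most $Cs\sqrt n$, for all $j$ and $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

For the lower bounds against all estimators, we choose twists that mix the sphere.
Much stronger statements are known \citep{AK}, but the following one has a short proof.
The sphere carries its uniform probability measure.

\begin{lemma}\label{lem:mix}
If $m\geq3$, there are volume-preserving diffeomorphisms $\Theta_1,\Theta_2,\ldots$ of $\Sph$, smoothly isotopic to the identity, such that $\int(f\circ\Theta_i)f'\to\int f\int f'$ for all $f,f'\in L^2(\Sph)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mix}.
\end{proof}

\section{Asymptotic properties}
The dimension $d$ is fixed in this section, and $(\kappa_n)$ is a sequence in $[0,\infty]$.

\subsection{Uniform consistency of the plug-in estimator}

\begin{theorem}[Curvature threshold for $\phi_n$]\label{thm:plugin}
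Let $d\geq2$ and $0<\abs\phi<1$, and let the noise be standard Gaussian.
Then
\[
\sup_{M\in\Had(\kappa_n)}\ \sup_{\mu\in M}P\bigl(\abs{\phi_n-\phi}>\epsilon\bigr)\longrightarrow0\qquad\text{for every }\epsilon>0
\]
if and only if $d=2$ or $\kappa_n=o(n^2)$.
\end{theorem}
\begin{proof}
Suppose that $d=2$ or $\kappa_n=o(n^2)$, and apply Lemma \ref{lem:base}(2) with $p=\mu$.
The laws of $b$ and $\Lambda$ do not depend on $M$ or $\mu$, and $b=O_P(n^{-1/2})$, $\Lambda=O_P(1)$.
Therefore
\begin{equation}\label{eq:close}
\av\norm{V_k(\mu_n)-Y_k}^2=o_P(1),
\end{equation}
uniformly in $M$ and $\mu$.
This also holds when $\phi=0$.
By the Cauchy--Schwarz inequality, $\phi_n$ differs by $o_P(1)$ from the same ratio computed from the $Y_k$, which tends to $\phi$.

Conversely, let $d\geq3$, and pass to a subsequence along which $\kappa_n\geq cn^2$ for some $c>0$.
Take $J=2$, $\Psi_2=\mathrm{id}$ and $\Psi_1(\omega)=Q\omega/\norm{Q\omega}$, where $Q=\operatorname{diag}(2,1,\ldots,1)$.
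The map $G=G_1$ is an odd, norm-preserving homeomorphism of $\R^d$.
It is not linear, since it fixes the standard basis and is not the identity.
By \eqref{eq:mehler},
\[
\phi_*:=\frac{E\inpr{G(Y_2)}{G(Y_1)}}{E\norm{G(Y_1)}^2}=\sum_{i\geq1}\pi_i\phi^i
\]
for a probability vector $(\pi_i)$ with $\pi_1<1$.
Hence $\abs{\phi_*}<\abs\phi$.

Choose $s$ with $C_0s^{-4}=cn^2$, and take $M=M_s$ and $\mu=p_1$.
By Proposition \ref{prop:reduction}(1),
\[
V_k(p_2)=G(Y_k)+\Xi_n(Y_k),\qquad E\norm{\Xi_n(Y_1)}^2=O(1/n).
\]
The vector $\sqrt n\av\Xi_n(Y_k)$ has bounded mean, and its covariance tends to zero by \eqref{eq:mehler}.
The vector $\sqrt n\av G(Y_k)$ has a centred normal limit, which is nondegenerate because $G(Y_1)$ has full support.
Consequently, for every $\theta>0$,
\begin{equation}\label{eq:balanced}
\liminf_nP\bigl(\norm{\bar V(p_2)}\leq\theta n^{-1/2}\bigr)>0.
\end{equation}
On this event, Lemma \ref{lem:base}(2) with $p=p_2$ and $\kappa=cn^2$ gives
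\[
\av\norm{V_k(\mu_n)-G(Y_k)}^2\leq C\theta+o_P(1),
\]
where $C$ does not depend on $\theta$ and the vectors are compared at $p_2$.
The ratio defining $\phi_n$, when computed from the $G(Y_k)$, tends to $\phi_*$ by the ergodic theorem.
For small $\theta$ it follows that $\abs{\phi_n-\phi_*}\leq C'\sqrt\theta+o_P(1)$ on the same event.
Fix $\theta$ with $C'\sqrt\theta<\abs{\phi-\phi_*}/4$.
By \eqref{eq:balanced}, the probability that $\abs{\phi_n-\phi}>\abs{\phi-\phi_*}/2$ does not tend to zero.
\end{proof}

\subsection{The minimax risk near independence}
We next consider all estimators, in the local regime that governs the detection of serial dependence.
For a loss $W$, let
\[
\mathcal E_n(\kappa,h_0)=\sup_{M\in\Had(\kappa)}\ \inf_T\ \sup_{\mu\in M,\ \abs\phi\leq h_0/\sqrt n}E\bigl[W(\sqrt n(T-\phi))\bigr].
\]
The estimator $T=T(X_1,\ldots,X_n)$ is chosen with full knowledge of $M$ and of the noise law.
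We say that the \emph{local minimax variance} along $(\kappa_n)$ is $\tau^2$ if, for every loss $W$,
\[
\lim_{h_0\to\infty}\liminf_{n\to\infty}\mathcal E_n(\kappa_n,h_0)=\lim_{h_0\to\infty}\limsup_{n\to\infty}\mathcal E_n(\kappa_n,h_0)=E[W(\tau Z)].
\]

Our upper bounds use features of the data that are chosen without regard to the order of the observations.
They can then be analysed by the permutation arguments of \citet{WW} and \citet{Hoeffding}, in the following form.

\begin{lemma}\label{lem:perm}
Let $1\leq l\leq d$.
Let $f_n:\R^d\to\R^l$ be a random function and $\Pi_n$ a random $l\times d$ matrix with orthonormal rows, both determined by the unordered sample $\{Y_1,\ldots,Y_n\}$.
Put $U_k=f_n(Y_k)$.
Suppose that $\av U_k=0$, and that $\av\norm{U_k-\Pi_nY_k}^2=o_P(1)$ under $\phi=0$.
If $h_n\to h$, then under $\phi=h_n/\sqrt n$,
\[
\frac1{l\sqrt n}\sum_{k=2}^n\inpr{U_k}{U_{k-1}}\longrightarrow N(h,1/l)\qquad\text{in law}.
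\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:perm}.
\end{proof}

\begin{theorem}[Curvature threshold for all estimators]\label{thm:minimax}
Let $d\geq2$, and let the noise be standard Gaussian.
\begin{enumerate}
\item If $d=2$ or $\kappa_n=o(n^2)$, the local minimax variance is $1/d$, and $\phi_n$ attains it.
\item If $d\geq4$ and $\kappa_n/n^2\to\infty$, the local minimax variance is $1$. This includes $\kappa_n=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds, it suffices to find the limit law of the estimator along arbitrary sequences of manifolds, reference points and coefficients $h_n/\sqrt n$ with $h_n\to h$.

\emph{Part 1.}
The lower bound is \eqref{eq:lam}, with $M=\R^d$ and $\mu=0$.
For the upper bound, \eqref{eq:close} allows us to apply Lemma \ref{lem:perm} with $U_k=V_k(\mu_n)$ and $\Pi_n=I$.
The denominator of $\phi_n$ is $n(d+o_P(1))$ under $\phi=0$, and hence also under the contiguous alternatives.
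Thus $\sqrt n(\phi_n-\phi)\to N(0,1/d)$.

\emph{Part 2, lower bound.}
Fix $h_0$ and $\eta>0$.
Extend the maps of Lemma \ref{lem:mix} to $\R^m$ by $\Theta_i(\rho\omega)=\rho\Theta_i(\omega)$.
They preserve the law of a standard Gaussian vector $y$.
Put
\[
c_{ij}=\bigl\lVert E[\Theta_i(y)\Theta_j(y)^\top]\bigr\rVert_{\mathrm{Frobenius}}^2.
\]
Then $c_{jj}=m$, and $c_{ij}\to0$ as $j\to\infty$ for each $i$.
After passing to a subsequence of the $\Theta_i$, we can choose $J$ such that
\begin{equation}\label{eq:overlap}
\frac1{J^2}\sum_{i,j=1}^J\bigl(e^{h_0^2c_{ij}}-1\bigr)\leq\eta^2.
\end{equation}
Construct $M_s$ from $\Psi_j=\Theta_j^{-1}$, $j\leq J$, with $C_0s^{-4}=\min(\kappa_n,n^3)$.
The maps do not depend on $n$, and $s\sqrt n\to0$.
Let $\mu=p_j$, with $j$ uniformly distributed.
By Proposition \ref{prop:reduction}(2), at a cost of $o(1)$ in risk, we may assume that the estimator is a function of
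\[
G_j(Y_k)=\bigl(a_k,\Theta_j^{-1}(y_k)\bigr),\qquad k=1,\ldots,n.
\]
The first components are independent of the second components.

We show that the second components are almost pure noise.
Let $\phi=h_n/\sqrt n$ with $h_n\to h\in[-h_0,h_0]$.
Their law has density $J^{-1}\sum_jL_{n,j}$ with respect to the law of independent standard Gaussian vectors $x_1,\ldots,x_n$, where, by \eqref{eq:lan},
\[
\log L_{n,j}=hS_{n,j}-\frac{mh^2}2+o_P(1),\qquad S_{n,j}=\frac1{\sqrt n}\sum_{k=2}^n\inpr{\Theta_j(x_k)}{\Theta_j(x_{k-1})}.
\]
By the central limit theorem for $1$-dependent sequences, $(S_{n,j})_{j\leq J}$ tends to a centred Gaussian vector $(S_j)$ with covariances $c_{ij}$.
The $L_{n,j}$ and their limits $L_j=\exp(hS_j-mh^2/2)$ are nonnegative with mean $1$, so the $L_{n,j}$ are uniformly integrable.
Since $\Cov(L_i,L_j)=e^{h^2c_{ij}}-1$, inequality \eqref{eq:overlap} gives
\[
\lim_nE\Bigl\lvert\frac1J\sum_jL_{n,j}-1\Bigr\rvert=E\Bigl\lvert\frac1J\sum_jL_j-1\Bigr\rvert\leq\eta.
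\]
As $(h_n)$ was arbitrary, replacing the second components by pure noise changes the risk by at most $\eta\sup W+o(1)$, uniformly in the estimator and in $\abs\phi\leq h_0/\sqrt n$.
What remains is a randomised estimator based on the scalar autoregression $(a_k)$.
Let $\eta\to0$ and then $h_0\to\infty$.
The case $d=1$ of \eqref{eq:lam} gives the lower bound $E[W(Z)]$.

\emph{Part 2, upper bound.}
We must find one reliable coordinate on an arbitrary Hadamard manifold.
Let $\theta=n^{-1/4}$, and consider the open set of plausible reference points
\[
\mathcal C=\Bigl\{o\in M:\ \norm{\bar V(o)}<\theta,\ \ \sup_{\norm e=1}\bigl\lvert\av\abs{\inpr{V_k(o)}{e}}-\sqrt{2/\pi}\bigr\rvert<\theta\Bigr\}.
\]
Its diameter is at most $2\theta$, by Lemma \ref{lem:base}(1).
If it is empty, put $f=0$.
Otherwise let $(p,q)$ be the first pair, in a fixed dense sequence in $M\times M$, with $p,q\in\mathcal C$ and $d(p,q)>\frac12\operatorname{diam}\mathcal C$, and put
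\[
f(x)=\frac{d^2(x,p)-d^2(x,q)}{2d(p,q)}.
\]
Clip the values $f(X_k)$ to $[-\log n,\log n]$ and subtract their average, to obtain $U_1,\ldots,U_n$.
The estimator is $T=n^{-1}\sum_{k=2}^nU_kU_{k-1}$.

We claim that $f$ is almost linear in the normal coordinates of every $o\in\mathcal C$.
Since $\log_o$ is $1$-Lipschitz,
\[
\gamma_p(x):=d^2(x,p)-\norm{\log_ox-\log_op}^2\geq0.
\]
Convexity gives $\mathcal F_n(p)-\mathcal F_n(o)\leq2\norm{\bar V(p)}\,d(o,p)$, and so
\[
\av\gamma_p(X_k)=\mathcal F_n(p)-\mathcal F_n(o)+2\inpr{\bar V(o)}{\log_op}-d^2(o,p)\leq4\theta\,d(o,p)\leq8\theta\,d(p,q).
\]
The same holds for $\gamma_q$.
With $e_o=(\log_oq-\log_op)/d(p,q)$, which has norm at most $1$,
\[
f(x)=\inpr{\log_ox}{e_o}+\frac{d^2(o,p)-d^2(o,q)}{2d(p,q)}+\frac{\gamma_p(x)-\gamma_q(x)}{2d(p,q)}.
\]
The middle term has modulus at most $2\theta$.
Therefore
\begin{equation}\label{eq:linear}
\av\abs{f(X_k)-\inpr{V_k(o)}{e_o}}\leq10\theta\qquad\text{for all }o\in\mathcal C.
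\end{equation}
It follows that $\av\abs{f(X_k)}=\sqrt{2/\pi}\,\norm{e_o}+O(\theta)$ for all $o\in\mathcal C$.
As $\norm{e_p}=1$, we get $\norm{e_o}=1+O(\theta)$.

Now let $\phi=0$.
The functions $\abs{\inpr{\cdot}{e}}$ are Lipschitz in $e$ and form a Donsker class.
Hence, with probability tending to one, $\mu\in\mathcal C$ and $\max_k\norm{Y_k}\leq\log n$.
On this event take $\Pi_n=e_\mu^\top/\norm{e_\mu}$, and take any fixed unit row vector elsewhere.
By \eqref{eq:linear}, the clipped values are at mean squared distance $O(\theta\log n)$ from the $\Pi_nY_k$.
Their average is therefore $o_P(1)$.
Lemma \ref{lem:perm} applies with $l=1$, and gives $\sqrt n(T-\phi)\to N(0,1)$.
\end{proof}

\subsection{Operator-valued coefficients}
A scalar coefficient survives the twisting because it can be read from any one direction.
This fails if $\phi$ in \eqref{eq:model} is replaced by a linear operator $\Phi$ on $T_\mu M$.

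\begin{theorem}\label{thm:operator}
Let $d\geq4$, $0<\phi<1$, $n\geq2$ and $\eta>0$, and let the noise be standard Gaussian.
There is a $d$-dimensional Hadamard manifold $M$ of bounded curvature, depending on these quantities, such that every estimator $T$ based on $n$ stationary observations satisfies
\[
\sup_{\mu,\Phi}P\bigl(\abs{T-\tr\Phi}\geq(d-1)\phi\bigr)\geq\tfrac12-\eta.
\]
The supremum is over $\mu\in M$ and symmetric operators $\Phi$ on $T_\mu M$ of norm $\phi$.
\end{theorem}
\begin{proof}
Consider $\Phi^\pm(a,y)=(\phi a,\pm\phi y)$, whose traces differ by $2(d-1)\phi$.
The law of $(a_k)$ is the same in both cases.
So is the law of the radii $(\rho_k)$, since multiplying $y_k$ by $(-1)^k$ changes the sign of the coefficient.
Let $L^\pm$ be the densities of $(y_k)_{k\leq n}$ with respect to the product of the law of the radii and the uniform law on $(\Sph)^n$.

Let $\Theta_i$ act on all $n$ angles at once.
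By Lemma \ref{lem:mix}, applied first to product functions, composition with $\Theta_i$ converges weakly on $L^2$ to averaging over the angles.
These operators are contractions on $L^1$, so truncation shows that $L^\pm\circ\Theta_i\to1$ weakly in $L^1$.
By Mazur's lemma in $L^1\times L^1$, there is a probability vector $(\pi_j)_{j\leq J}$ with
\[
\Bigl\lVert\sum_j\pi_j\,L^\pm\circ\Theta_j-1\Bigr\rVert_{L^1}\leq\eta\qquad\text{for both signs}.
\]
Construct $M_s$ from $\Psi_j=\Theta_j^{-1}$, and let $\mu=p_j$ with probability $\pi_j$.
For small $s$, Proposition \ref{prop:reduction}(2) shows that the laws of the data under $\Phi^+$ and $\Phi^-$ are at total variation distance at most $2\eta$.
The events $\abs{T-\tr\Phi^\pm}<(d-1)\phi$ are disjoint, so the two error probabilities sum to at least $1-2\eta$.
\end{proof}

\subsection{An estimator that needs no lower curvature bound}\label{sec:free}
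We return to a scalar coefficient $\phi\in(-1,1)$, and allow non-Gaussian noise.
The plug-in estimator averages the autoregressive relation over all directions.
We require it to hold in each direction separately, so that it holds in the stable direction of Lemma \ref{lem:base}(1).

Let $\psi=\arctan$.
For $x\in\R^n$ and $\beta\in[-1,1]$, let $K_n(x,\beta)$ be the covariance of the empirical law of the pairs
\[
\bigl(\psi(x_k-\beta x_{k-1}),\ \psi(x_{k-1})\bigr),\qquad k=2,\ldots,n.
\]
Define the continuous function
\[
\Delta_n(p,\beta)=\norm{\bar V(p)}+\sup_{e\in T_pM,\ \norm e=1}\bigl\lvert K_n\bigl((\inpr{V_k(p)}{e})_k,\beta\bigr)\bigr\rvert.
\]
Let $(\hat p,\hat\phi_n)$ be the first point of a fixed dense sequence in $M\times[-1,1]$ at which $\Delta_n\leq\inf\Delta_n+1/n$.
This estimator does not use the noise law.

\begin{theorem}\label{thm:free}
Fix $\abs\phi<1$ and a centred noise law on $\R^d$ with nonsingular covariance and finite moments of all orders, carried to $T_\mu M$ by any linear isometry.
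There is a constant $C$, depending only on $\phi$ and this law, such that the stationary process satisfies, for all $n\geq2$,
\[
\sup_{M\in\Had(\infty)}\ \sup_{\mu\in M}E\abs{\hat\phi_n-\phi}\leq\frac C{\sqrt n}.
\]
\end{theorem}
\begin{proof}
For a unit vector $e\in T_\mu M$, let
\[
K(e,\beta)=\Cov\bigl(\psi(\inpr{Y_2-\beta Y_1}{e}),\psi(\inpr{Y_1}{e})\bigr),\qquad
\delta_n=\sup_{e,\beta}\bigl\lvert K_n((\inpr{Y_k}{e})_k,\beta)-K(e,\beta)\bigr\rvert.
\]
Let $a$ and $a'$ be copies of $\inpr{Y_1}{e}$, independent of each other and of $\varepsilon=\inpr{\varepsilon_2}{e}$.
Then
\[
K(e,\beta)=\frac{\phi-\beta}2\,E\Bigl[(a-a')\bigl(\psi(a)-\psi(a')\bigr)\int_0^1\psi'\bigl(\varepsilon+(\phi-\beta)(a'+t(a-a'))\bigr)\,dt\Bigr].
\]
The expectation is continuous in $(e,\beta)$.
It is positive because $a$ is not constant.
By compactness, $K(e,\phi)=0$ and $\abs{K(e,\beta)}\geq c\abs{\beta-\phi}$, where $c>0$ depends only on $\phi$ and the noise law.

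Since $\psi$ is bounded and Lipschitz, $\abs{K_n(x,\beta)-K_n(x',\beta)}\leq C\av\abs{x_k-x_k'}$.
Let $e$ be the direction of the geodesic from $\mu$ to $\hat p$.
Lemma \ref{lem:base}(1) gives
\[
\bigl\lvert K_n((\inpr{Y_k}{e})_k,\hat\phi_n)\bigr\rvert\leq C\bigl(\Delta_n(\hat p,\hat\phi_n)+\norm{\av Y_k}\bigr).
\]
Moreover, $\Delta_n(\hat p,\hat\phi_n)\leq\Delta_n(\mu,\phi)+1/n\leq\norm{\av Y_k}+\delta_n+1/n$.
Hence
\[
c\abs{\hat\phi_n-\phi}\leq C\bigl(\norm{\av Y_k}+\delta_n+1/n\bigr).
\]
The right-hand side does not involve the manifold, and $E\norm{\av Y_k}=O(n^{-1/2})$.

It remains to bound $E\delta_n$.
The covariance $K_n$ is built from three averages of bounded functions $g(e,\beta,Y_{k-1},Y_k)$.
Each $g$ is smooth, and for $(e,\beta)$ in a ball of $\R^{d+1}$ all its derivatives are polynomially bounded in $(Y_{k-1},Y_k)$.
Resampling the $i$-th of the independent variables $Y_1,\varepsilon_2,\ldots,\varepsilon_n$ changes $Y_k$, for $k\geq i$, by $\phi^{k-i}$ times the change in that variable.
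So for any derivative $\partial^\alpha$ in $(e,\beta)$, it changes $\sum_k\partial^\alpha g$ by $O(1)$ in $L^2$.
By the Efron--Stein inequality, the average of $\partial^\alpha g$ has variance $O(1/n)$, uniformly on the ball.
Integrating over the ball and applying the Sobolev embedding theorem gives $E\delta_n=O(n^{-1/2})$.
\end{proof}

\section{Conclusions and future work}
For the stationary Gaussian R-AR model on Hadamard manifolds of dimension at least three, uniform consistency of the plug-in estimator at $\phi\neq0$ permits a curvature bound $\kappa_n=o(n^2)$ and no more.
In dimension at least four, crossing this threshold costs the best estimator exactly a factor $d$ in variance near $\phi=0$.
The $\sqrt n$ rate for a scalar coefficient is not lost, because convexity protects one direction.

Several questions remain.
We have not determined the local minimax variance when $\kappa_n$ is of exact order $n^2$, or above the threshold when $d=3$.
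In the latter case our method fails because the only volume-preserving twists of the circle that are isotopic to the identity are rotations.
The optimal constant at a fixed $\phi\neq0$ is also open.
Finally, our two new estimators involve a search over the manifold, and we have not studied how to compute them efficiently.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}
Let $\delta=d(p,q)$ and $r_k=\norm{V_k(p)}$.
In a parallel frame, $D_k=H_ke$, where $H_k$ is the integral of $\Hess\frac12d^2(\cdot,X_k)$ along the unit-speed geodesic from $p$ to $q$.
By \eqref{eq:hess}, $\inpr{D_k}{e}\geq\delta$.
Since $\av\inpr{D_k}{e}=\inpr{\bar V(p)-\bar V(q)}{e}$, part 1 follows.

In part 2 we have $\delta\leq\av\inpr{D_k}{e}\leq b\leq1$ and $\norm{D_k}\leq2r_k+1$.
Suppose that $\norm{D_k}^2\leq c_k\inpr{D_k}{e}$ for some $c_k\geq0$.
The Cauchy--Schwarz inequality then gives
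\[
\av\norm{D_k}^2\leq\av\Bigl[\inpr{D_k}{e}^{1/2}c_k^{1/2}\norm{D_k}\Bigr]\leq b^{1/2}\bigl(\av c_k(2r_k+1)^2\bigr)^{1/2}.
\]
The operator $H_k$ is symmetric and nonnegative, so $H_k^2\leq\norm{H_k}H_k$.
By \eqref{eq:hess} we may take $c_k=b(1+\sqrt\kappa(r_k+1))$, which proves the first estimate.

Now let $d=2$.
Write $V_k(p)=(a,x)$ and $V_k(q)=(a',x')$, with the first coordinate along $e$, and let $r,r'$ be their norms.
Along the geodesic, the second coordinate of $V_k$ vanishes either identically or nowhere, so $xx'\geq0$.
Using $\abs{r-r'}\leq\delta\leq a-a'$, we obtain
\[
(x-x')^2\leq\abs{x^2-x'^2}\leq\abs{r^2-r'^2}+\abs{a^2-a'^2}\leq2(r+r')(a-a').
\]
Also $(a-a')^2\leq(r+r')(a-a')$.
We may therefore take $c_k=3(2r_k+1)$, which proves the second estimate.
\qed

\subsection{Proof of Proposition \ref{prop:reduction}}\label{app:reduction}
Call a vector \emph{bad} if it is not good in the sense of Lemma \ref{lem:exp}.
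The bad vectors with $i\leq N<i+1$ fill a volume $O(s^mi^{2m+1})$.
Summing against the Gaussian density gives
\begin{equation}\label{eq:bad}
E\bigl[N^2\mathbf 1\{Y_1\text{ is bad}\}\bigr]\leq Cs^m\leq Cs^2.
\end{equation}

\emph{Part 1.}
If $Y$ is good, so is $G_1(Y)$.
By Lemma \ref{lem:exp}, the points $\exp_{p_1}Y$ and $\exp_{p_2}G_1(Y)$ have the same angular coordinate.
Their coordinates $z$ are within $CsN$ of $v$, and lie in the half-plane $\operatorname{Re}z>Rs^2$.
The segment between them shows that the two points are at distance at most $2CsN$.
Since $\log_{p_2}$ is $1$-Lipschitz,
\[
\norm{\log_{p_2}\exp_{p_1}Y-G_1(Y)}\leq2CsN.
\]
For bad $Y$ the left-hand side is at most $2\norm Y+s\leq2N$.
Now use \eqref{eq:bad}.

\emph{Part 2.}
We may assume that $ns^2\leq1$.
For $\rho>Rs^2$, let $F(a,\rho\omega)$ be the point with angular coordinate $\omega$ whose coordinates $(t,r)\in\Omega$ satisfy $z=\rho+ia$.
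Let $F$ be constant elsewhere.
Let $U(v)=\Rot_{js}^{-1}z$, where $z$ is the coordinate of $\exp_{p_j}Y$ for good $Y$.
When all the $Y_k$ are good, the two sequences in the statement are the images of
\[
(\Rot_{js}U(v_k),\omega_k)_{k\leq n}\qquad\text{and}\qquad(v_k,\omega_k)_{k\leq n}
\]
under one measurable map.
The probability that some $Y_k$ is bad is $O(ns^2)$, by \eqref{eq:bad}.
We bound separately the cost of removing $U$ and that of removing $\Rot_{js}$.

The density of $(v_k,\omega_k)_{k\leq n}$ on $(\mathbb C\times\Sph)^n$ is
\[
f(v,\omega)=\mathrm{const}\cdot\prod_k(\rho_k)_+^{m-1}\,\exp\bigl(-\tfrac12\inpr{\mathcal QY}{Y}\bigr),\qquad\rho_k=\operatorname{Re}v_k.
\]
The precision matrix $\mathcal Q$ is block tridiagonal with bounded entries, and it does not couple the $a_k$ with the $y_k$.

By Lemma \ref{lem:exp}, $U$ is the exponential map of the Hadamard surface $\Sigma$ followed by an injective local isometry.
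It is thus injective on the good set and has Jacobian at least $1$.
So the sub-probability density $\tilde f$ of $(U(v_k),\omega_k)_k$, on the event $\mathcal G$ that all $Y_k$ are good, satisfies $\tilde f(U(v),\omega)\leq f(v,\omega)$.
Hence
\[
\int(\tilde f-f)_+\leq E\Bigl[\mathbf 1_{\mathcal G}\Bigl(1-\frac{f(U(v),\omega)}{f(v,\omega)}\Bigr)_+\Bigr]\leq E\bigl[\mathbf 1_{\mathcal G}\abs{\log f(U(v),\omega)-\log f(v,\omega)}\bigr].
\]
On $\mathcal G$ we have $\abs{U(v_k)-v_k}\leq Cs^2N_k^2/\rho_k\leq\rho_k/2$.
With $N_0=N_{n+1}=0$, the difference of logarithms is therefore at most
\[
C\sum_k\frac{s^2N_k^2}{\rho_k}\Bigl(\frac1{\rho_k}+N_{k-1}+N_k+N_{k+1}\Bigr).
\]
Since $m\geq3$, the function $\rho^{-2}$ is locally integrable on $\R^m$, and this sum has expectation $O(ns^2)$.
Removing $U$ thus costs $O(ns^2)$ in total variation.

Next, the flow $\Rot_t$, acting on all the $v_k$, preserves Lebesgue measure.
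It is generated by the vector field
\[
\xi=\sum_k\bigl[(1+A\rho_k)\,\partial_{a_k}-Aa_k\,\partial_{\rho_k}\bigr].
\]
As $m\geq3$, the function $\sqrt f$ is locally Lipschitz in $v\in\mathbb C^n$.
Consequently,
\[
\bigl\lVert\sqrt f\circ\Rot_t-\sqrt f\bigr\rVert_{L^2}\leq\frac{\abs t}2\,\bigl(E[(\xi\log f)^2]\bigr)^{1/2}.
\]
The $k$-th term of $\xi\log f$ depends only on $Y_{k-1},Y_k,Y_{k+1}$.
Its second moment is bounded, again because $m\geq3$.
It is centred, because it changes sign when all the $a_i$ do.
By Mehler's formula, the transition operator of $(Y_k)$ has norm at most $\phi_0$ on centred $L^2$ functions, so the covariances of these terms decay geometrically.
Thus $E[(\xi\log f)^2]=O(n)$.
Total variation is bounded by the Hellinger distance, so removing $\Rot_{js}$ costs $O(s\sqrt n)$.
Since $ns^2\leq s\sqrt n$, the proof is complete.
\qed

\subsection{Proof of Lemma \ref{lem:mix}}\label{app:mix}
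Consider the group of unitary operators $f\mapsto f\circ\Theta$ on $L^2(\Sph)$, where $\Theta$ preserves volume and is isotopic to the identity.
Let $\mathcal U$ be its closure in the weak operator topology.
Multiplication is separately continuous in that topology, so $\mathcal U$ is closed under products.

Given indices $\alpha\neq\beta$, choose a third index $\gamma$, and rotate $(\omega_\alpha,\omega_\beta)$ through the angle $\lambda\omega_\gamma$.
This defines a volume-preserving flow in $\lambda$.
On functions of angular frequency $k$ in the $(\alpha,\beta)$-plane, it acts as multiplication by $e^{ik\lambda\omega_\gamma}$.
By the Riemann--Lebesgue lemma, as $\lambda\to\infty$ it converges weakly to the orthogonal projection $P_{\alpha\beta}$ onto frequency zero.
Hence $P_{\alpha\beta}\in\mathcal U$.

The powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges \citep{Halperin}.
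The rotations in coordinate planes generate $SO(m)$, so for the $P_{\alpha\beta}$ this intersection consists of the constants.
Thus the operator $f\mapsto\int f$ belongs to $\mathcal U$.
It is the limit of a sequence, because the weak operator topology is metrisable on the unit ball.
\qed

\subsection{Proof of Lemma \ref{lem:perm}}\label{app:perm}
We work first under $\phi=0$.
Let $\mathcal S$ be the $\sigma$-algebra of the unordered sample.
Given $\mathcal S$, the order of the observations is uniformly distributed.

Let $x,x'\in\R^n$ have zero sums, let $\pi$ be a uniform permutation, and put $\varrho=(\av x_k^2)(\av x_k'^2)$.
Then, for $n\geq4$,
\begin{equation}\label{eq:perm}
E\Bigl(\sum_{k=2}^nx_{\pi(k)}x'_{\pi(k-1)}\Bigr)^2\leq Cn\varrho.
\end{equation}
Indeed, each diagonal term in the expansion is at most $2\varrho$.
The other terms are averages over three or four distinct indices.
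By inclusion--exclusion and the zero sums, the corresponding sums are fixed linear combinations of $\sum x_i^2\sum x_i'^2$, $(\sum x_ix_i')^2$ and $\sum x_i^2x_i'^2$, and so are $O(n^2\varrho)$.
This leaves $O(n)$ terms of size $O(\varrho/n)$ and $O(n^2)$ terms of size $O(\varrho/n^2)$.

Write $U_k$ as $\Pi_n(Y_k-\av Y_i)$ plus an error, which has zero sum and mean square $o_P(1)$.
Applying \eqref{eq:perm} to each coordinate, conditionally on $\mathcal S$, gives
\[
\frac1{\sqrt n}\sum_{k=2}^n\inpr{U_k}{U_{k-1}}=\tr(\Pi_n\Gamma_n\Pi_n^\top)+o_P(1),\qquad\Gamma_n=\frac1{\sqrt n}\sum_{k=2}^nY_kY_{k-1}^\top.
\]

Let $\Gamma_n^\pi$ be the same matrix computed after an independent uniform permutation.
Given $\pi$, the summands of $\Gamma_n$ and $\Gamma_n^\pi$ are indexed by the edges of two paths on $\{1,\ldots,n\}$.
They are centred, have a dependency graph of bounded degree, and are uncorrelated unless their edges coincide.
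The expected number of common edges is at most $2$.
By the central limit theorem for dependency graphs of bounded degree \citep{BR}, applied after truncation, $(\Gamma_n,\Gamma_n^\pi)$ tends in law to two independent copies of a matrix $\Gamma$ with independent $N(0,1)$ entries.
For bounded continuous $g$, it follows that
\[
E\bigl[E[g(\Gamma_n)\mid\mathcal S]^2\bigr]=E[g(\Gamma_n)g(\Gamma_n^\pi)]\longrightarrow(E[g(\Gamma)])^2.
\]
So the conditional law of $\Gamma_n$ given $\mathcal S$ tends in probability to the law of $\Gamma$.

The matrix $\Pi_n$ is $\mathcal S$-measurable and ranges over a compact set.
Hence the pair $(\tr(\Pi_n\Gamma_n\Pi_n^\top),\tr\Gamma_n)$ has a centred normal limit with variances $l$ and $d$ and covariance $l$.
By \eqref{eq:lan}, the log-likelihood ratio is $h\tr\Gamma_n-dh^2/2+o_P(1)$.
Le Cam's third lemma now shows that $n^{-1/2}\sum_k\inpr{U_k}{U_{k-1}}$ tends to $N(hl,l)$ under $\phi=h_n/\sqrt n$.
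\qed

\end{document}
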